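# The Memory Cost of High-Probability Regret in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic bandit with $K$ arms and horizon $T$, played by a learner that may pull any arm at any time but keeps only $S$ bits between rounds. Let $H=\sum_i 1/\Delta_i$ be the sum of the inverse gaps, and let $\Delta$ be a lower bound on the gaps. With unlimited memory, regret $O(H\log T)$ is attainable with probability $1-O(1/T)$. Liau, Price, Song and Yang (2018) obtained this guarantee with $O(1)$ words of memory, up to a factor $\log(1/\Delta)/\log\log(1/\Delta)$ that they conjectured to be necessary.

We prove the high-probability form of their conjecture and determine the whole trade-off. The optimal overhead is $\Theta(\log M/\log\log M)$, where $M=\min\{K/S,\,T/K,\,1/\Delta\}$. This holds for all failure probabilities between $1/T$ and $1/\log T$, provided that $M\ge\log^2T$ and the memory holds at least a constant number of words. In particular, matching the unlimited-memory guarantee up to a constant requires $\Omega(K/\log T)$ bits. The lower bound places no restriction on passes or adaptivity. It rests on a lemma showing that, until time of order $K^2/S$, the memory state barely depends on the mean of a typical arm.

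## 1 Introduction

Standard bandit algorithms keep statistics for every arm. When there are many arms, it is natural to ask how much of this memory is needed. We study the question for regret guarantees that hold with high probability. Two applications illustrate the setting.

**Example 1.** A router chooses among many forwarding strategies. It makes a vast number of decisions, but its fast memory is too small to hold a counter for each strategy [14].

**Example 2.** A recommendation service runs one bandit per user over a large catalog. It can store only a short record per user. It also wants low regret for almost every user, which is a requirement on the tail of the regret.

We first review what is known with and without a memory constraint.

### 1.1 Bandits with unlimited memory

Let $\Delta_i$ be the gap of arm $i$, and let $H$ be the sum of $1/\Delta_i$ over suboptimal arms. Elimination and upper confidence bound algorithms [1, 8] guarantee, with probability $1-\delta$,
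$$\mathrm{Reg}_T=O\big(H\log(T/\delta)\big).\tag{1}$$
These algorithms pay once to establish that an arm is bad, and then they remember the verdict.

### 1.2 Bandits with constant memory

Liau, Price, Song and Yang [14] gave an algorithm that uses $O(1)$ words. It scans the arms repeatedly at increasing precision, so it must reject each bad arm again in every scan. If all gaps are at least $\Delta$, their analysis shows that with probability $1-2/T$,
$$\mathrm{Reg}_T=O\Big(H\log T\cdot\frac{\log(1/\Delta)}{\log\log(1/\Delta)}\Big).\tag{2}$$
They deduce a bound on expected regret and conjecture that an extra factor of this form is unavoidable in constant space [14, Conjecture 5.4]. As a candidate hard instance, they propose evenly spaced gaps.

### 1.3 Objective and challenges

We aim to decide whether the guarantee (2) can be improved, and how the answer changes as memory grows. Existing regret lower bounds for sublinear memory also limit the number of passes over the arms [2, 9, 16] or the number of batches [10]. Without such a limit, two difficulties arise.

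First, the algorithm need not work in scans. We must derive from its regret guarantee that it revisits bad arms many times.

Second, we must show that every revisit is long. A small memory might shorten them. For instance, an algorithm could store a checksum of the set of good arms, scan quickly, and rescan only when the checksum reveals a missed arm. A single parity bit can depend on every arm, so counting bits does not rule this out.

### 1.4 Our contributions

**Lower bound:** Suppose an $S$-bit algorithm guarantees regret $\rho H\log(1/\delta)$ with probability $1-\delta$, where $\delta\le1/100$. Theorem 1 shows that
$$\rho=\Omega\Big(\frac{\log M_-}{\log\log M_-}\Big),\qquad M_-=\min\Big\{\frac{K}{S\log(1/\delta)},\ \frac{T}{K\log(1/\delta)},\ \frac1\Delta\Big\}.\tag{3}$$
The algorithm may use a clock, unlimited random bits and unlimited computation for free.

**Forgetting a single arm:** Our main tool bounds the total sensitivity of the memory state at time $t$ to the $K$ means by $O(\sqrt{St})$. When the means are drawn from a continuous distribution, this rules out checksums and all similar devices (Section 6).

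**Upper bound:** Theorem 2 gives an algorithm with $O(m)$ words whose regret is, with probability $1-\delta$,
$$O\Big(H\log\frac{\log T}{\delta}\cdot\frac{\log M_+}{\log\log M_+}\Big),\qquad M_+\asymp\min\Big\{\frac Km,\ \frac TK,\ \frac{\log T}{\Delta}\Big\}.\tag{4}$$
Unlike in (2), the overhead decreases with memory and stays bounded as $\Delta\to0$. The confidence term also contains no $\log K$.

**Summary:** The bounds (3) and (4) match up to constants over a wide range (Corollary 1). In particular, (2) is optimal, and (1) requires nearly linear memory (Corollary 2). We emphasize that our results concern quantiles of the regret. The conjecture in [14] is phrased for expected regret, and Theorem 1 does not imply that version.

### 1.5 Other related work

Finite-memory bandits were studied by Cover and Hellman [7]. In the streaming model, [2, 9] give trade-offs between passes and worst-case regret, and [16] gives gap-dependent bounds for one pass. For best-arm identification, [3, 12] give streaming algorithms, and [4] shows that $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes are needed for optimal sample complexity. Like [4], we use a geometric ladder of gaps whose ratio is polynomial in its length.

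Closest to our model is the work of Huang, Lyu, Zhu and Huang [10]. They prove that near-minimax regret with $S$ bits takes $\Omega(K/S)$ batches, which does not constrain a fully sequential learner. Dividing time into windows connected only through the memory state is a classical method for time–space lower bounds [6].

### 1.6 Organization

Section 2 defines the model, and Section 3 presents the algorithm. Sections 4 and 5 state the lower and upper bounds. Section 6 proves the sensitivity bound, and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

**Multi-armed bandit:** There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$, the learner pulls $A_t\in[K]$ and observes an independent reward $X_t$ with mean $\mu_{A_t}$.

**Assumption 1.** Rewards are Bernoulli, and the best arm $i^\star$ is unique.

Rewards in $[0,1]$ reduce to the Bernoulli case by randomized rounding. We write $\mu^\star=\mu_{i^\star}$ and $\Delta_i=\mu^\star-\mu_i$, and set
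$$\Delta_{\min}=\min_{i\ne i^\star}\Delta_i,\qquad H=\sum_{i\ne i^\star}\frac1{\Delta_i},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_{A_t}.$$

**Memory:** For $S\ge1$, an *$S$-bit algorithm* has a set $\Sigma$ of at most $2^S$ states, an initial state $\sigma_0$, and a random seed $\omega$ independent of the rewards. It evolves according to
$$A_t=\mathsf{act}_t(\sigma_{t-1},\omega),\qquad \sigma_t=\mathsf{upd}_t(\sigma_{t-1},X_t,\omega).$$
These maps are arbitrary and may depend on every parameter except $\mu$. A *word* is $O(\log T)$ bits.

**Objective:** An algorithm is *$(\rho,\delta,\Delta)$-competitive* if, on every instance with $\Delta_{\min}\ge\Delta$,
$$\mathbb P\big(\mathrm{Reg}_T>\rho H\log(1/\delta)\big)\le\delta .$$
Let $\rho^\star=\rho^\star(K,T,S,\delta,\Delta)$ be the infimum of such $\rho$ over $S$-bit algorithms.

Logarithms are natural unless marked otherwise. We also use the inverse factorial $\varphi(x)=\min\{r\ge1:r!\ge x\}$, which is $\Theta(\log x/\log\log x)$ as $x\to\infty$.

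## 3 Algorithm

### 3.1 Key ideas

As in [2, 14], the algorithm scans the arms and compares each with a lower bound $v$ on $\mu^\star$. As in [14], the precision improves at an accelerating rate. We add three ingredients.

- **Cheap screening:** Arms are screened at a confidence level too weak for a union bound over arms. Some estimates will be wrong, and we control their total cost, in the spirit of [11].
- **Certification:** The bound $v$ is raised only after a second test on fresh samples. This test grows stricter with the number of attempts, much like the challenges in [3, 12].
- **Ending the scans:** Once at most $m$ arms survive a scan, we store them and ignore the rest. Once the precision reaches $K/T$, we commit to one arm.

### 3.2 Formal definition

The inputs are $K$, $T$, $\delta\in(0,1)$ and $m\in[K]$. No knowledge of the gaps is needed. Set
$$g=1+\lfloor\log_2T\rfloor,\qquad \lambda=\lceil\log(4g^3/\delta)\rceil,\qquad b=\varphi(K/m).$$
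Let $\beta_r$ be the smallest power of two that exceeds $\min\{r,b\}^{1/3}$. Define the precisions by $\eta_0=1$ and $\eta_r=\eta_{r-1}/\beta_r$.

> **Algorithm 1** (stopped after $T$ pulls).
>
> Initialize $v=0$, $c=1$ and $\mathcal A=[K]$. For passes $r=1,2,\dots$:
>
> 1. Set $j=0$. For each $i\in\mathcal A$ in turn:
>    - **Screen.** For $x=1,\frac12,\frac14,\dots,\eta_r$, pull $i$ until the current visit has $\lambda/x^2$ samples, and let $\hat\mu$ be their mean. If $\hat\mu+x<v$, *dismiss* $i$ and go to the next arm. If $i$ survives every checkpoint $x$, *admit* it.
>    - **Certify.** If $i$ is admitted and $\hat\mu>v+4\eta_r$, increase $j$ by one and draw $(1+\lfloor\log_2j\rfloor)\lambda/\eta_r^2$ fresh samples of $i$, with mean $\bar\mu$. If $\bar\mu-\eta_r>v$, set $v=\bar\mu-\eta_r$ and $c=i$.
> 2. If $\eta_r\le K/T$ or no arm was admitted, play $c$ in all remaining rounds.
> 3. If at most $m$ arms were admitted in this pass, replace $\mathcal A$ by the set of these arms.

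**Memory:** The set $[K]$ is represented implicitly, and only the first $m$ admitted arms of a pass are recorded. Thus the algorithm stores two lists of at most $m$ indices and $O(1)$ counters. It also stores $v$, which is a ratio of integers at most $T$. The total is $O(m\log T)$ bits.

## 4 Lower bound

### 4.1 Bad instance

We use a randomized version of the instance proposed in [14, Example A.3]. Let $n=K-1$, and fix $\gamma\in(0,1/4)$.

- Arm 1 has mean $1/2$.
- Each arm $j\in\{2,\dots,K\}$ has mean $1/2-\theta_j$, where the $\theta_j$ are independent and uniform on $[\gamma,1/4]$.

We also use *modified instances*, in which the mean of one arm $j\ge2$ is raised to $1/2+\varepsilon$. The proof applies the regret guarantee only to these two kinds of instance.

### 4.2 Negative result

**Theorem 1.** *There are absolute constants $c_0,M_0>0$ with the following property. Let $\delta\le1/100$, define $M_-$ as in (3), and suppose $M_-\ge M_0$. Then every $(\rho,\delta,\Delta)$-competitive $S$-bit algorithm satisfies*
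$$\rho\ge c_0\,\frac{\log M_-}{\log\log M_-}.$$

*Proof sketch.* The full proof is in Appendix B. Write $L=\log(1/\delta)$, and ignore factors polylogarithmic in $1/\gamma$ in the first two points.

- If an arm has mean $1/2+\varepsilon$, the algorithm must pull it often by time about $KL/\varepsilon$. Otherwise its regret is too large.
- About $K\varepsilon$ arms have gap of order $\varepsilon$, and ruling out one of them takes about $L/\varepsilon^2$ pulls. So most of them cannot be ruled out much before time $KL/\varepsilon$. Each scale $\varepsilon$ therefore has its own window of time, and $\Omega(\varphi(1/\gamma))$ of these windows are disjoint.
- At the start of a window, the memory does not reveal whether a typical arm has gap about $\varepsilon$ or a much larger gap $y$ (Section 6). With probability well above $\delta$, the best arm imitates an arm of gap $y$ for $\Omega(L/y^2)$ pulls. Hence the algorithm must give most arms of gap $y$ that many pulls within the window.

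Each window thus costs $\Omega(HL)$ on the bad instance. ∎

## 5 Upper bound

### 5.1 Positive result

The proofs for this section are in Appendix C.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\,H\log(g/\delta)\,\varphi(M_+),\qquad M_+=\min\Big\{\frac Km,\ \frac TK,\ \frac g{\Delta_{\min}}\Big\},$$
*with probability at least $1-\delta$. If $\delta\le1/K$, then $g/\Delta_{\min}$ may be replaced by $1/\Delta_{\min}$.*

**Remark 1.** Taking $m=K$ shows that $\rho^\star=O(1)$ with unlimited memory whenever $\delta\le1/\log T$. In this range, any growth of $\rho^\star$ is therefore due to the memory constraint.

**Remark 2.** The separation is not confined to very rare events. Take $\delta=1/100$, $T=K^2$ and $\Delta=1/K$. Unlimited memory gives $\rho^\star=O(\log\log K)$, whereas $\sqrt K$ bits force $\rho^\star=\Omega(\log K/\log\log K)$.

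*Proof sketch.* While an arm's gap is below the current precision, its cost grows geometrically across passes. The last such pass dominates, and it overshoots by a factor $O(\beta_r^3)=O(\varphi(M_+))$.

Afterwards the arm costs $O(\lambda/\Delta_i)$ per pass. Within $O(b)$ passes, the precision improves by a factor $K/m$. From then on, a scan of all arms can be charged to the $m$ or more survivors that made it necessary. ∎

### 5.2 Special cases

The two theorems combine to give the trade-off.

**Corollary 1.** *There are absolute constants $C_1,T_0$ such that the following holds. Let $T\ge T_0$, $S\ge C_1\log T$ and $1/T\le\delta\le1/\log T$. If $M=\min\{K/S,T/K,1/\Delta\}$ is at least $\log^2T$, then*
$$\rho^\star=\Theta\Big(\frac{\log M}{\log\log M}\Big).$$

We next return to the guarantees (1) and (2).

**Corollary 2.**

*(a) Let $S=O(\log T)$, $K^2\le T\le\exp(K^{1/8})$, $\delta\in[1/T,2/T]$ and $K^{-1/2}\le\Delta\le1/M_0$. For large $K$, we have $\rho^\star=\Theta(\log(1/\Delta)/\log\log(1/\Delta))$.*

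*(b) For every $\rho$ there is $c_\rho>0$ such that the following holds. If $\delta\le1/100$, $\Delta\le c_\rho$ and $T\ge K\log(1/\delta)/c_\rho$, then every $(\rho,\delta,\Delta)$-competitive algorithm uses at least $c_\rho K/\log(1/\delta)$ bits.*

## 6 Forgetting a single arm

This section proves the main tool behind Theorem 1. We first bound the sensitivity of the memory to small changes in the means. We then integrate this bound to handle a large change in one mean.

### 6.1 Small changes

The next lemma is related to the bound of O'Donnell and Servedio on linear Fourier coefficients of decision trees [15], and to the Fisher information bounds of Barnes, Han and Özgür for quantized samples [5].

**Lemma 1.** *Fix an $S$-bit algorithm, a value of $\omega$, and a time $t$. Let $p_\mu$ be the law of $\sigma_t$ when the means are $\mu$. For every $\mu\in[1/4,3/4]^K$,*
$$\sum_{j=1}^K\Big\|\frac{\partial p_\mu}{\partial\mu_j}\Big\|_1\le4\sqrt{St}.$$

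*Proof.* With $\omega$ fixed, a reward string in $\{0,1\}^t$ determines the actions and $\sigma_t$. The string has probability $\prod_{s\le t}\mu_{A_s}^{X_s}(1-\mu_{A_s})^{1-X_s}$. Differentiating and summing over strings gives
$$\frac{\partial p_\mu(\sigma)}{\partial\mu_j}=\frac{\mathbb E[Y_j\mathbf 1\{\sigma_t=\sigma\}]}{\mu_j(1-\mu_j)},\qquad Y_j=\sum_{s\le t}\mathbf 1\{A_s=j\}(X_s-\mu_j).$$
Let $\xi_j(\sigma)\in\{-1,1\}$ be the sign of this derivative. Since $\mu_j(1-\mu_j)\ge3/16$, the sum in the lemma is at most
$$\frac{16}3\,\mathbb E\Big[\sum_j\xi_j(\sigma_t)Y_j\Big]\le\frac{16}3\,\mathbb E\Big[\max_{\sigma\in\Sigma}\sum_{s\le t}\xi_{A_s}(\sigma)(X_s-\mu_{A_s})\Big].$$

For fixed $\sigma$, the inner sum is a martingale with $t$ increments. Given the past, each increment lies in an interval of length one. By Hoeffding's lemma, the sum is sub-Gaussian with variance proxy $t/4$. The expected maximum of $2^S$ such variables is at most $\sqrt{St\log(2)/2}$. Finally, $\frac{16}3\sqrt{\log(2)/2}<4$. ∎

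### 6.2 Large changes

Consider the bad instance, and write $\theta_{-j}$ for the gaps other than $\theta_j$. Let $D_{j,t}(\theta_{-j})$ be the supremum, over $x,y\in[\gamma,1/4]$, of the total variation distance between the laws of $(\omega,\sigma_t)$ under $\theta_j=x$ and under $\theta_j=y$.

**Lemma 2.** *Every $S$-bit algorithm satisfies*
$$\frac1n\sum_{j=2}^K\mathbb E\big[D_{j,t}(\theta_{-j})\big]\le\frac{\sqrt{St}}{2n}.$$

*Proof.* Conditioning on $\omega$ and integrating the derivative gives
$$D_{j,t}(\theta_{-j})\le\frac12\,\mathbb E_\omega\int_\gamma^{1/4}\Big\|\frac{\partial p_\mu}{\partial\mu_j}\Big\|_1d\theta_j .$$
The gap $\theta_j$ is independent of $(\omega,\theta_{-j})$, and its density on $[\gamma,1/4]$ is at least 4. Hence $\mathbb E[D_{j,t}]\le\frac18\mathbb E\|\partial p_\mu/\partial\mu_j\|_1$, where the expectation is over $\omega$ and all of $\theta$. Now sum over $j$ and apply Lemma 1. ∎

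**Remark 3.** The continuous distribution matters here. Suppose the means took only two well-separated values. Then $O(K\log K)$ pulls would reveal the parity of the number of good arms, and this bit changes whenever any one arm does.

## 7 Conclusion

We determined the cost of limited memory for gap-dependent regret guarantees that hold with high probability. The overhead in the constant-space guarantee of [14] is necessary, and removing it takes nearly one bit per arm. Our bounds need not match when $M<\log^2T$ or $\delta>1/\log T$. In particular, they locate the memory needed for constant overhead only up to logarithmic factors.

## A Notes on appendices

Appendix B proves Theorem 1, and Appendix C proves the results of Section 5. Constants are not optimized. Besides Hoeffding's inequality, we use two standard facts:

- The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.
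- For bounded $F$, the Donsker–Varadhan inequality gives $\mathbb E_P[F]\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[e^F]$.

## B Proof of Theorem 1

### B.1 Parameters

Let $L=\log(1/\delta)>4.6$ and $\ell=\frac13\log M_-$. If $\rho>\ell$, the theorem holds, so we assume $\rho\le\ell$. Define
$$\gamma=\frac{e^{-2\ell}}4,\qquad h=20n\ell,\qquad k=\frac L{3000},\qquad B=2\cdot10^6\ell^2,\qquad W=\Big\lfloor\frac\ell{\log B}\Big\rfloor .$$
For $w=0,\dots,W$, set
$$\varepsilon_w=\frac{e^{-\ell}B^{-w}}4,\qquad t_w=\Big\lceil\frac{4\ell hL}{\varepsilon_w}\Big\rceil\le\frac{160n\ell^2L}{\varepsilon_w}.$$
For $w\ge1$, *window $w$* consists of rounds $t_{w-1}+1,\dots,t_w$. Let $N_j^w$ be the number of pulls of arm $j$ in this window.

We have $\varepsilon_W\ge\gamma$ and $1/\gamma=4M_-^{2/3}$. Choose $M_0$ large enough that
$$\ell\ge13,\qquad W\ge1,\qquad 1/\gamma\le M_-/2,\qquad 640\ell^2M_-^{2/3}\le M_-/50.$$
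Then $t_W\le M_-nL/50$. The definition of $M_-$ and the bound $K\le2n$ now give
$$\gamma\ge\max\{\Delta,1/n\},\qquad t_W\le T,\qquad St_W\le n^2/25.\tag{5}$$

We use the bad instance with this $\gamma$. Each $\theta_j$ has constant density $f\in[4,5]$, so $\mathbb EH=2fn\ell\in[8n\ell,10n\ell]$. Since $1/\theta_j\le n$, we have $\mathrm{Var}(H)\le n\,\mathbb EH$. Chebyshev's inequality yields
$$\mathbb P(H>h)\le\frac n{\mathbb EH}\le0.01.\tag{6}$$

### B.2 Bad arms are tested in every window

**Lemma 3.** *For every $w\in[W]$ and $y\in(\varepsilon_0,1/4]$,*
$$\frac1n\sum_{j=2}^K\mathbb P\big(N_j^w>k/y^2\ \big|\ \theta_j=y\big)\ge0.7.$$

*Proof.* Write $\varepsilon=\varepsilon_w$. Fix $j$, $\theta_{-j}$ and $x\in[\varepsilon,2\varepsilon]\subset[\gamma,1/4]$.

Let $\mathbb P_{u,u'}$ denote the law of the run when arm $j$ has mean $1/2-u$ through round $t_{w-1}$ and mean $1/2-u'$ afterwards. The seed is random under this law. Let $N_j^{<}$ be the number of pulls of $j$ through round $t_{w-1}$, and define
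$$E_1=\{N_j^{<}\le k/\varepsilon^2\},\qquad E_2=\{N_j^w\le k/y^2\},\qquad E=E_1\cap E_2 .$$
Put $H_{-j}=\sum_{i\notin\{1,j\}}1/\theta_i$. In Steps 1 and 2, we assume $H_{-j}\le h$.

**Step 1: $E$ is rare when $j$ is best.** The law $\mathbb P_{-\varepsilon,-\varepsilon}$ corresponds to a modified instance. Its smallest gap is $\varepsilon\ge\Delta$, and its inverse gaps sum to at most $H_{-j}+1/\varepsilon\le2h$. The algorithm therefore has regret at most $2\ell hL$ with probability at least $1-\delta$.

On $E$, arm $j$ is pulled at most $2k/\varepsilon^2$ times by round $t_w\le T$. The regret is then at least
$$\varepsilon t_w-2k/\varepsilon\ge4\ell hL-2kn>2\ell hL.$$
Hence $\mathbb P_{-\varepsilon,-\varepsilon}(E)\le\delta$.

**Step 2: Change of measure.** We use a change of measure in the style of [13]. Draw the rewards of arm $j$ from two independent sequences, one for the rounds before the window and one for the window.

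The event $E$ is determined by the seed, the rewards of the other arms, and the first $\lfloor k/\varepsilon^2\rfloor$ and $\lfloor k/y^2\rfloor$ entries of these two sequences. Indeed, $E$ fails exactly when the run requests a further entry by round $t_w$. The divergence between the laws of these variables under $\mathbb P_{x,y}$ and $\mathbb P_{-\varepsilon,-\varepsilon}$ is at most
$$\frac{16}3\Big(\frac k{\varepsilon^2}(x+\varepsilon)^2+\frac k{y^2}(y+\varepsilon)^2\Big)\le\frac{16}3(9k+4k)\le70k.$$
Apply the Donsker–Varadhan inequality with $F=\frac L2\mathbf 1_E$. By Step 1,
$$\mathbb P_{x,y}(E)\le\frac2L\Big(70k+\log(1+\sqrt\delta)\Big)\le\frac{140}{3000}+\frac{0.2}{4.6}<0.1.$$

**Step 3: Replacing the past.** Given $(\omega,\sigma_{t_{w-1}})$, the run in window $w$ has the same law under $\mathbb P_{x,y}$ and $\mathbb P_{y,y}$. Thus
$$\mathbb P_{y,y}(E_2)\le\mathbb P_{x,y}(E_2)+D_{j,t_{w-1}}(\theta_{-j}).$$
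Also, $E_1$ depends only on the rounds before the window, so $\mathbb P_{x,y}(E_2)\le\mathbb P_{x,y}(E)+\mathbb P_{x,x}(E_1^c)$. Combining these bounds with Step 2, we obtain for every $\theta_{-j}$,
$$\mathbb P_{y,y}(E_2)\le\mathbf 1\{H_{-j}>h\}+0.1+D_{j,t_{w-1}}(\theta_{-j})+\mathbb P_{x,x}(E_1^c).\tag{7}$$

**Step 4: Averaging.** Average (7) over $j$, over $\theta_{-j}$, and over $x$ uniform on $[\varepsilon,2\varepsilon]$. The first term contributes at most $0.01$, by (6). The third contributes at most $0.1$, by Lemma 2 and (5).

For the last term, note that $\sum_jN_j^{<}\le t_{w-1}$ and $\mathbb P(\theta_j\in[\varepsilon,2\varepsilon])\ge4\varepsilon$. Therefore
$$\frac1n\sum_{j=2}^K\mathbb E\big[N_j^{<}\ \big|\ \theta_j\in[\varepsilon,2\varepsilon]\big]\le\frac{t_{w-1}}{4n\varepsilon}.$$
By Markov's inequality, the last term contributes at most
$$\frac{t_{w-1}\varepsilon_w}{4nk}\le\frac{40\ell^2L}{kB}=0.06.$$
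The four contributions sum to less than $0.3$, which proves the lemma. ∎

### B.3 Summing over windows

On the bad instance, define
$$H_0=\sum_{j=2}^K\frac{\mathbf 1\{\theta_j>\varepsilon_0\}}{\theta_j},\qquad Z=\sum_{w=1}^W\sum_{j=2}^K\frac k{\theta_j}\mathbf 1\{\theta_j>\varepsilon_0,\ N_j^w>k/\theta_j^2\}.$$
The windows are disjoint and end by round $T$, so $Z\le\mathrm{Reg}_T$. Clearly $Z\le WkH_0$. Integrating Lemma 3 over $y$ gives
$$\mathbb EZ\ge0.7\,Wk\,\mathbb EH_0 .$$
Moreover, $\mathbb EH_0=fn\ell\ge4n\ell$, and $\mathbb E[H_0^2]\le(\mathbb EH_0)^2+n\,\mathbb EH_0\le2(\mathbb EH_0)^2$.

Let $G$ be the event that $H\le h$ and $\mathrm{Reg}_T\le\rho HL$. All gaps are at least $\gamma\ge\Delta$, so (6) and competitiveness give $\mathbb P(G^c)\le0.02$. By the Cauchy–Schwarz inequality,
$$\mathbb EZ\le\rho hL+Wk\sqrt{0.02\,\mathbb E[H_0^2]}\le\rho hL+0.2\,Wk\,\mathbb EH_0 .$$
Comparing the two bounds on $\mathbb EZ$ gives $\rho hL\ge2Wkn\ell$, that is, $\rho\ge W/30000$. Finally, $W\ge\ell/(2\log B)=\Omega(\ell/\log\ell)$ and $\ell=\frac13\log M_-$. This proves Theorem 1. ∎

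## C Proofs from Section 5

### C.1 Proof of Theorem 2

We have $\beta_r\ge2$ and $\beta_r^3\le8\min\{r,b\}$. In particular, there are at most $g$ passes. Every checkpoint that is reached has the form $x=2^{-s}$ with $0\le s<g$.

For $1\le a\le b$, any $a$ consecutive values of $\min\{r,b\}$ have product at least $a!$. Therefore
$$\eta_{r+3a}\le\eta_r/a!\qquad\text{for all }r\ge0\text{ and }1\le a\le b.\tag{8}$$

**Step 1: The good event.** Draw in advance a sequence of screening rewards for each arm $i$ and each pass $r\le g$. Let $\hat\mu_{i,r}(x)$ be the mean of its first $\lambda/x^2$ entries.

Call arm $i$ *noisy* if $|\hat\mu_{i,r}(x)-\mu_i|>x$ for one of the $g^2$ pairs $(r,x)$, and *clean* otherwise. An arm is noisy with probability at most $2g^2e^{-2\lambda}$. Consider the following four events.

1. *The best arm is clean.* This fails with probability at most $2g^2e^{-2\lambda}$.
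2. *For all $i,r,x$, we have $|\hat\mu_{i,r}(x)-\mu_i|\le gx$.* This fails with probability at most $2Kg^2e^{-2\lambda g^2}\le2g^2e^{-2\lambda}$, since $K\le2^g$ and $g\ge2$.
3. *The sum of $g^3/\Delta_i$ over noisy suboptimal arms is at most $H$.* By Markov's inequality, this fails with probability at most $2g^5e^{-2\lambda}$.
4. *Every completed certification has $|\bar\mu-\mu_i|\le\eta_r$.* Certifications use fresh samples, so this fails with probability at most $g\sum_{s\ge0}2^s\cdot2e^{-2\lambda(s+1)}\le4ge^{-2\lambda}$.

Since $e^{-2\lambda}\le\delta^2/(16g^6)$, each failure probability is at most $\delta/8$. We assume from now on that all four events hold.

For a suboptimal arm $i$, set $\kappa_i=1$ if it is clean and $\kappa_i=g$ if it is noisy. Define
$$d_i=\frac{\Delta_i}{7\kappa_i},\qquad \tilde H=\sum_{i\ne i^\star}\frac{\kappa_i^2}{d_i}.$$
The third event gives $\tilde H\le14H$.

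**Step 2: Invariants.** The value $v$ never decreases, and the fourth event gives $v\le\mu_c\le\mu^\star$ throughout. The best arm is clean, so it is never dismissed and always belongs to $\mathcal A$.

Consider the visit to the best arm in pass $r$. If there is no certification, then $v\ge\hat\mu-4\eta_r\ge\mu^\star-5\eta_r$. If there is one, then afterwards $v\ge\mu^\star-2\eta_r$. Hence
$$v\ge\mu^\star-5\eta_r\quad\text{after pass }r,\tag{9}$$
and this also holds for $r=0$.

If a suboptimal arm $i$ survives checkpoint $x$ in pass $r$, then (9) gives $\Delta_i\le(1+\kappa_i)x+5\eta_{r-1}$. Consequently,
$$d_i\le\max\{x,\eta_{r-1}\}.\tag{10}$$
Call a suboptimal arm *near* in pass $r$ if $d_i\le\eta_{r-1}$, and *far* otherwise. By (10), every admitted suboptimal arm is near.

Let $s_r$ be the number of near arms in pass $r$, and let $z_r$ be the sum of $\kappa_i^2/\eta_{r-1}$ over these arms. Summing a geometric series for each arm gives
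$$z_r\ge\frac{s_r}{\eta_{r-1}},\qquad\sum_rz_r\le2\tilde H.\tag{11}$$
Let $R\ge1$ be the last pass that begins and has a near arm, and put $\bar R=\min\{R,b\}$.

**Step 3: Near arms.** Fix a pass $r$, and first exclude certifications of clean arms. A near arm $i$ is then pulled at most $2\kappa_i\lambda/\eta_r^2$ times, because $1+\lfloor\log_2j\rfloor\le g$. Its gap is at most $7\kappa_i\eta_{r-1}$. These pulls cost at most $14\lambda\beta_r^2z_r$ in total.

A certification of a clean arm $i$ starts only when $\mu_i>v+3\eta_r$. On completion, it raises $v$ to at least $\mu_i-2\eta_r$, and so by more than $\eta_r$. By (9), at most $5\beta_r$ such certifications start in the pass.

If the certified clean arm is suboptimal, then $1+\lfloor\log_2j\rfloor\le j\le s_r+1\le2s_r$, and its gap is at most $7\eta_{r-1}$. These certifications therefore cost at most
$$5\beta_r\cdot\frac{2s_r\lambda}{\eta_r^2}\cdot7\eta_{r-1}\le70\lambda\beta_r^3z_r .$$
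For $r\le R$, we have $\beta_r^3\le8\bar R$. By (11), near arms cost $O(\lambda\bar R\tilde H)$ over all passes.

**Step 4: Far arms.** By (10), a far arm is dismissed no later than the first checkpoint $x<d_i$. This checkpoint belongs to the pass because $\eta_r<d_i$, and it satisfies $x\ge d_i/2$. The visit thus costs at most
$$4\lambda\Delta_i/d_i^2=28\lambda\kappa_i/d_i .$$
There are at most $g$ passes, so noisy far arms cost at most $28\lambda\tilde H$ in total. It remains to treat clean far arms. No arm is far in pass 1, so let $r\ge2$. There are two cases.

*Pass $r-1$ admitted at most $m$ arms.* A far arm visited in pass $r$ was admitted in pass $r-1$, so it was near then. This happens at most once per arm. The total cost is at most $28\lambda\tilde H$.

*Pass $r-1$ admitted more than $m$ arms.* Then $s_{r-1}\ge m$, so there are at most $R$ such passes. Call a clean far arm *old* in pass $r$ if $d_i\ge(K/m)\eta_{r-2}$. The old arms in this pass cost at most
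$$K\cdot\frac{28\lambda m}{K\eta_{r-2}}\le28\lambda z_{r-1}.$$
By (11), this sums to at most $56\lambda\tilde H$.

Now suppose arm $i$ is first far in pass $r_0$, so that $\eta_{r_0-1}<d_i$. By (8) with $a=b$, it is old in every pass $r\ge r_0+3b+1$. Hence it is far but not old in at most $\min\{R,3b+1\}\le4\bar R$ of the passes in this case. These visits cost $O(\lambda\bar R\tilde H)$ in total.

**Step 5: Completing the proof.** The best arm is admitted in every completed pass, so the algorithm commits only when $\eta_r\le K/T$. By (9) and $\mu_c\ge v$, the remaining rounds cost at most $5\eta_rT\le5K\le10H$. Altogether,
$$\mathrm{Reg}_T=O(\lambda\bar RH).$$

Let $a=\varphi(M_+)\le b$. We bound $\bar R$ in three cases.

- If $M_+=K/m$, then $\bar R\le b=a$.
- If $M_+=T/K$, then (8) gives $\eta_{3a}\le K/T$, so $R\le3a$.
- If $M_+=g/\Delta_{\min}$, then (8) gives $\eta_{3a+3}\le\Delta_{\min}/(8g)<\min_id_i$, so $R\le3a+3$.

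Thus $\bar R\le6\varphi(M_+)$. Since $\lambda=O(\log(g/\delta))$, the first claim follows.

If $\delta\le1/K$, the probability that any arm is noisy is at most $2Kg^2e^{-2\lambda}\le\delta/8$. When no arm is noisy, $\min_id_i=\Delta_{\min}/7$. The third case then holds with $1/\Delta_{\min}$ in place of $g/\Delta_{\min}$. ∎

### C.2 Proof of Corollary 1

Since $\log(1/\delta)\le\log T\le\sqrt M$, we have $M_-\ge\sqrt M\ge\log T$. For large $T_0$, Theorem 1 applies and gives the lower bound.

For the upper bound, choose $C_1$ so that Algorithm 1 uses at most $C_1m\log T$ bits. Take $m=\lfloor S/(C_1\log T)\rfloor$, which lies in $[K]$. On every instance with $\Delta_{\min}\ge\Delta$, we then have $M_+=O(M\log T)=O(M^{3/2})$. Also, $\delta\le1/\log T$ implies $\log(g/\delta)=O(\log(1/\delta))$. Theorem 2 gives $\rho^\star=O(\varphi(M))$. ∎

### C.3 Proof of Corollary 2

For (a), both $K/(S\log(1/\delta))$ and $T/(K\log(1/\delta))$ exceed $\sqrt K$ when $K$ is large. Hence $M_-=1/\Delta$, and Theorem 1 gives the lower bound. Since $\delta\le1/K$, the last claim of Theorem 2 with $m=1$ gives the upper bound, once $S$ holds the constant number of words that Algorithm 1 then needs.

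For (b), Theorem 1 shows that a $(\rho,\delta,\Delta)$-competitive algorithm must have $M_-<1/c_\rho$, for some $c_\rho>0$ depending only on $\rho$. By assumption, the last two terms in the definition of $M_-$ are at least $1/c_\rho$. Therefore $K/(S\log(1/\delta))<1/c_\rho$. ∎
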